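# THE LEAST TRIMMED SQUARES

Claude

*Autonomous unpublished manuscript*

## Strong consistency and the least squares condition

We study the least trimmed squares for nonrandom regressors of fixed dimension and i.i.d. errors with a symmetric, strictly unimodal, Lipschitz density. The trimmed proportion stays away from 0 and 1, and no moments are assumed. Let the regressors be bounded and let the minimum be taken over a compact neighbourhood of the true parameter. Then a linear function $a^{\mathrm T}\beta$ is estimated strongly consistently if and only if $a^{\mathrm T}(X^{\mathrm T}X)^{-1}a\to0$, exactly as for least squares. If $(X^{\mathrm T}X)^{-1}\to0$ and the trimmed proportion converges, an exact law of the iterated logarithm holds. Examples in dimensions one and three show that neither the bound on the parameter set nor the bound on the regressors can be relaxed to growth, however slow. For arbitrary designs we give a sufficient condition. It shows that convergence of $X^{\mathrm T}X/n$ to a regular matrix is enough by itself.

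*Keywords:* robust regression, the least trimmed squares, strong consistency, nonrandom design, law of the iterated logarithm

*AMS Subject Classification:* 62J05, 62F35, 62F12, 60F15

## INTRODUCTION AND NOTATIONS

For ordinary least squares with nonrandom regressors, the question of consistency is closed. Under centred i.i.d. errors with finite positive variance, the estimate of a linear function of the coefficients converges almost surely if and only if its variance tends to zero. This is the theorem of Lai, Robbins and Wei [9], which completed the work of Anderson and Taylor [1] and Drygas [6]. The information in different directions may grow at unrelated and arbitrarily slow rates.

Much more is usually assumed for *the least trimmed squares* of Rousseeuw [12]. Víšek [16] proved weak consistency on a compact parameter set. He assumed convergence of $X^{\mathrm T}X/n$, bounded fourth moments, and stabilization of the empirical distribution of the regressors. He also argued that an assumption on $X^{\mathrm T}X$ alone need not suffice, because the design influences which observations are trimmed. Čížek [3] treated mixing regressors, and Zuo [18] proved strong consistency for i.i.d. ones. For the related S-estimators, Davies [5] admitted nonrandom designs that keep a fixed proportion of points off every hyperplane. The least squares condition gives weak consistency of monotone M-estimators (Yohai and Maronna [17]), while results on strong consistency such as [2] use additional rate conditions.

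We determine how much of the theorem of Lai, Robbins and Wei survives trimming. Under Assumptions $\mathcal A$ below, the answer has three parts.

- For bounded regressors and a compact parameter set, it survives completely (Theorem 3). If all coefficients are consistently estimable and the trimmed proportion converges, we also find the exact almost sure rate (Theorem 4).
- Both bounds are needed, even for normal errors (Theorem 5). In particular, the usual unrestricted estimator can be almost surely unbounded in a model with one bounded regressor in which least squares is strongly consistent.
- For arbitrary designs, it suffices that a truncated version of the smallest eigenvalue of $X^{\mathrm T}X$ outgrows an explicit logarithmic term (Theorem 2). Consequently, convergence of $X^{\mathrm T}X/n$ to a regular matrix does suffice, with no compact set and no other assumption on the design (Corollary 1).

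We consider the model
$$Y_i=x_i^{\mathrm T}\beta^0+e_i,\qquad i=1,2,\dots$$
Put $r_i(\beta)=Y_i-x_i^{\mathrm T}\beta$, and let $T_h(\beta)$ be the sum of the $h$ smallest among $r_1^2(\beta),\dots,r_n^2(\beta)$.

**Definition 1.** Let each $\mathcal K_n$ be a compact subset of $R^p$ or the whole of $R^p$, and let all $\mathcal K_n$ contain a fixed neighbourhood of $\beta^0$. The *least trimmed squares* estimator $\hat\beta_n$ is any minimizer of $T_{h_n}$ over $\mathcal K_n$.

The choice $\mathcal K_n=R^p$ is that of [12]. A fixed compact set is that of [16].

**Assumptions $\mathcal A$**

The vectors $x_i\in R^p$ are nonrandom and $p$ is fixed. The errors $e_i$ are i.i.d. with distribution function $F$. Their density $f$ is even, Lipschitz and strictly decreasing on $[0,\infty)$. For some $\gamma\in(0,\frac12)$ and all large $n$, $\gamma n\le h_n\le(1-\gamma)n$. The number $h_n$ may depend on the data.

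These assumptions hold throughout. The letters $c,C$ denote positive constants that depend only on $F$, $p$ and $\gamma$. In the proofs we take $\beta^0=0$, which is only a translation. Put
$$S_n=\sum_{i\le n}x_ix_i^{\mathrm T},\qquad D_n(u)=\sum_{i\le n}\min\{1,(x_i^{\mathrm T}u)^2\},\qquad \Lambda_n=\min_{\|u\|=1}D_n(u).$$
For bounded regressors, $\Lambda_n$ has the same order as the smallest eigenvalue of $S_n$. In general
$$D_n(u)\ge\min\{1,\|u\|^2\}\,\Lambda_n.\tag1$$
We also write
$$\mathrm{LL}(t)=\log\log\max\{t,e^e\},\qquad\rho_q(r)=\min\{r^2,q^2\},\qquad\psi_q(r)=r\,I\{|r|\le q\}.$$

Define $0<q_1<q_2$ by $P(|e_1|\le2q_1)=P(|e_1|>q_2-q_1)=\gamma/4$. Call $n$ *typical* if fewer than $\gamma n/2$ of $|e_1|,\dots,|e_n|$ are at most $2q_1$ and fewer than $\gamma n/2$ of them exceed $q_2-q_1$. By Hoeffding's inequality,
$$P(n\text{ is not typical})\le2e^{-\gamma^2n/8}.\tag2$$

The first assertion is a standard way of replacing trimming by a bounded loss.

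**Assertion 1.** Let $\gamma n\le h\le(1-\gamma)n$, and let $q$ be the $h$th smallest absolute residual at a point $w$. Then for any data and any $b$,
$$T_h(b)-T_h(w)\ge\sum_{i\le n}\big[\rho_q(r_i(b))-\rho_q(r_i(w))\big].\tag3$$
If $n$ is typical and $|r_i(w)-e_i|\le q_1$ for all but at most $\gamma n/2$ indices, then $q\in[q_1,q_2]$.

*Proof.* Bound $\rho_q(r_i)$ by $r_i^2$ for the $h$ smallest residuals and by $q^2$ for the others. This gives $\sum\rho_q(r_i(b))\le T_h(b)+(n-h)q^2$, with equality for $b=w$. Under the additional conditions, fewer than $\gamma n$ absolute residuals at $w$ are at most $q_1$, and fewer than $\gamma n$ exceed $q_2$. □

**Assertion 2.** Put $g_q(v)=\mathsf E\rho_q(e_1-v)-\mathsf E\rho_q(e_1)$ and $\kappa_q=P(|e_1|\le q)-2qf(q)$. For $0<q\le q_2$ we have $g_q\ge0$, $\kappa_q>0$ and
$$g_q'(v)=-2\mathsf E\psi_q(e_1-v),\qquad|g_q''(v)-2\kappa_q|\le C|v|.\tag4$$
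For $q\in[q_1,q_2]$, moreover, $\kappa_q\ge c$ and $g_q(v)\ge c\min\{1,v^2\}$.

*Proof.* The function $g_q$ is even, and differentiation gives
$$g_q'(v)=2\int_0^qr\,[f(v-r)-f(v+r)]\,\mathrm dr,$$
$$g_q''(v)=2\big[F(v+q)-F(v-q)-qf(v+q)-qf(v-q)\big].$$
Hence $g_q$ increases on $[0,\infty)$, $g_q''$ is Lipschitz, and $g_q''(0)=2\kappa_q$. The number $\kappa_q$ is continuous in $q$, and it is positive because $f$ is strictly decreasing. □

Random fluctuations will be measured by the weighted empirical process of residuals (see Koul [8]). For a sequence $\omega$ with finitely many nonzero terms, put
$$Z(\omega)=\sup_{\beta\in R^p,\ s\in R}\Big|\sum_i\omega_i\big[I\{e_i\le x_i^{\mathrm T}\beta+s\}-F(x_i^{\mathrm T}\beta+s)\big]\Big|.$$
The functions $\rho_q$ and $\psi_q$ have bounded variation. So if $\varphi$ is either of them and $q\le q_2$, then for all $\beta$
$$\Big|\sum_i\omega_i\big[\varphi(e_i-x_i^{\mathrm T}\beta)-\mathsf E\varphi(e_i-x_i^{\mathrm T}\beta)\big]\Big|\le CZ(\omega).\tag5$$
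Expectations of this kind are always computed before any random values of $\beta$ and $q$ are substituted.

Let $\mathcal H$ be a nonrandom set of such sequences in the unit ball of $\ell_2$. We say that it has *size* $\Gamma\ge1$ if for every $\eta\in(0,1]$ it can be covered by at most $\Gamma\eta^{-p-2}$ balls of radius $\eta$. Lemma A.1 shows that $Z(\mathcal H)=\sup_{\omega\in\mathcal H}Z(\omega)$ then satisfies
$$P\big(Z(\mathcal H)>C\sqrt{\log\Gamma+t}\,\big)\le e^{-t},\qquad t\ge1.\tag6$$

## STRONG CONSISTENCY OF LEAST TRIMMED SQUARES

The usual proof compares the criterion at $\hat\beta_n$ with its value at $\beta^0$. This cannot work here. Along well-determined directions the criterion fluctuates by about $\log\log n$, which may exceed all the information in the weakest direction. We shall instead compare $\hat\beta_n$ with a point near $\beta^0$ that keeps the well-determined part of the error, so that these fluctuations cancel.

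Two geometric facts are needed. The first says that, over the whole infinite sequence, only few observations can ever be strongly influential. Its proof combines the determinant argument familiar from [11] with a division into groups, a device also used in [4].

**Lemma 1.** Let $N\ge2$ and $d\ge1$. Let $A$ be the set of all $i$ such that $\|x_i\|\le N$ and some $z$ satisfies
$$\|z\|\le2N,\qquad D_i(z)\le d,\qquad|x_i^{\mathrm T}z|>1.$$
Then $\#A\le Cd\log N$.

*Proof.* We distribute the elements of $A$, in increasing order, among $\lfloor d\rfloor+1$ groups. To each group attach the matrix $M=(2N)^{-2}I+\sum x_jx_j^{\mathrm T}$, where the sum runs over its current members.

Let $i$ be the next element and $z$ its vector. Since $D_i(z)\le d$, some group has $\sum\min\{1,(x_j^{\mathrm T}z)^2\}<1$. For this group $z^{\mathrm T}Mz<2$, so $x_i^{\mathrm T}M^{-1}x_i>\frac12$ by the Cauchy–Schwarz inequality. Put $i$ into this group. Its determinant is then multiplied by more than $\frac32$. A group with $m$ members therefore satisfies $(3/2)^m\le(1+4mN^4)^p$, which gives $m\le C\log N$. □

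The second fact says that the least squares weights for all sample sizes together form a small set. It rests on the orthogonality of their increments, which also underlies [1] and [9].

**Lemma 2.** Let $A$ be any set of indices, let $0<\lambda\le\mu$, and put
$$G_n=\lambda I+\sum_{i\le n,\ i\notin A}x_ix_i^{\mathrm T},\qquad\omega^{n,a}_i=x_i^{\mathrm T}G_n^{-1}a\cdot I\{i\le n,\ i\notin A\}.$$
Then the set $\{\omega^{n,a}:\ n\ge1,\ a^{\mathrm T}(G_n^{-1}+\mu^{-1}I)a\le1\}$ has size $C\log(1+\mu/\lambda)$.

*Proof.* Adjoin to $\omega^{n,a}$ the $p$ coordinates $\sqrt\lambda\,G_n^{-1}a$. For $m\le n$, the extended vectors have inner product $a^{\mathrm T}G_m^{-1}G_mG_n^{-1}a=a^{\mathrm T}G_n^{-1}a$. With $U_n=G_n^{-1}+\mu^{-1}I$ we obtain
$$\|\omega^{n,a}\|^2\le a^{\mathrm T}U_na,\qquad\|\omega^{m,a}-\omega^{n,a}\|^2\le a^{\mathrm T}(U_m-U_n)a.$$

The matrices $U_n$ decrease, and $\log\det U_n$ stays in an interval of length $p\log(1+\mu/\lambda)$. Cut this interval into pieces of length at most $\eta^2/8$. Let $m$ be the first index that falls into the same piece as $n$. Then $U_m\preceq e^{\eta^2/8}U_n$, so $\|\omega^{m,a}-\omega^{n,a}\|\le\eta/2$ whenever $a^{\mathrm T}U_na\le1$.

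Thus all vectors belonging to one piece lie within $\eta/2$ of the unit ball of one subspace of dimension at most $p$. That ball is covered by $(5/\eta)^p$ balls of radius $\eta/2$. □

**Lemma 3.** For $q\le q_2$ and $b,w\in R^p$, put $z=b-w$ and
$$\xi_i=\rho_q(e_i-x_i^{\mathrm T}b)-\rho_q(e_i-x_i^{\mathrm T}w)-g_q(x_i^{\mathrm T}b)+g_q(x_i^{\mathrm T}w).$$

(a) For any finite set $J$ we have $|\sum_{i\in J}\xi_i|\le CZ(\omega)$, where $\omega_i=x_i^{\mathrm T}z\,I\{i\in J\}$.

(b) For any finite set $A$ there is a set $\mathcal H(A)$ of size $(2+\#A)^C$ such that, for all $n,b,w,q$,
$$\Big|\sum_{i\in A,\ i\le n}\xi_i\Big|\le CZ(\mathcal H(A))\sqrt{D_n(z)}.$$
This set contains every sequence $(x_i^{\mathrm T}u\,I\{i\in A,\ i\le n\})_i$ of norm at most one.

*Proof.* Part (a) follows from (5) and the identity
$$\rho_q(e_i-x_i^{\mathrm T}b)-\rho_q(e_i-x_i^{\mathrm T}w)=-2x_i^{\mathrm T}z\int_0^1\psi_q\big(e_i-x_i^{\mathrm T}(w+sz)\big)\,\mathrm ds.$$

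For (b), split $\{i\in A:i\le n\}$ into the set $J_1$ where $|x_i^{\mathrm T}z|>1$ and its complement $J_0$. Counting the faces of an arrangement of $2\#A$ hyperplanes shows that at most $(2+\#A)^C$ sets arise as $n$ and $z$ vary. Let $\mathcal H(A)$ consist of the sequences $((x_i^{\mathrm T}u+u_0)I\{i\in J\})_i$ of norm at most one, where $J$ is one of these sets. It is a union of that many balls of dimension at most $p+1$.

On $J_1$ apply (5) twice, with unit weights. On $J_0$ apply (a). Finally note that $\#J_1+\sum_{J_0}(x_i^{\mathrm T}z)^2\le D_n(z)$. □

The main estimate also covers outliers and inexact minimization.

**Definition 2.** A point $b$ is a *$k$-fit at size $n$* if, after at most $k$ of the first $n$ pairs $(x_i,Y_i)$ are replaced by arbitrary pairs, some $h\in[\gamma n,(1-\gamma)n]$ satisfies
$$T_h(b)\le T_h(\beta)+k\qquad\text{for all }\|\beta-\beta^0\|\le1/k.$$

Every $k$-fit is a $(k+1)$-fit. The functions $D_n$ always refer to the original design.

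**Theorem 1.** Put $N_k=2^{2^k}$. For every design there is a random integer $k^*$ with $P(k^*>k)\le Ce^{-k}$ such that the following holds for all $k\ge k^*$, all $n$ and every $k$-fit $b$ at size $n$.

(i) If $n\le2^k$, then $D_n(b-\beta^0)\le Ck$.

(ii) If $\max_{i\le n}\|x_i\|\le N_k$ and $\|b-\beta^0\|\le N_k$, then there is $w$ with
$$\|w\|\le1/N_k,\qquad\sum_{i\le n}(x_i^{\mathrm T}w)^4\le1,\qquad D_n(b-\beta^0-w)\le Ck.$$

*Proof.* A large constant $C_0\ge4$ will be fixed at the end, and until then $c$ and $C$ do not depend on it. Write
$$N=N_k,\qquad\mu=N^8,\qquad d=C_0k.$$
Let $A=A_k$ be the set of Lemma 1 for $N$ and $2d$, so that $\#A\le Cd2^k$. We consider only $k\ge k_0$, where $k_0$ depends on $C_0$. It is taken so large that $\#A\le4^k$ and that $N$ dominates the fixed powers of $d2^k$ which appear below.

Let $E_k$ be the event that

- all $n\ge8k/\gamma^2$ are typical, and
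- $Z(\mathcal H)\le C\sqrt k$ for three sets: $\mathcal H(\{1,\dots,2^k\})$, $\mathcal H(A)$, and the set of Lemma 2 for $A$, $\lambda=N^{-2}$ and $\mu$.

Each of these sets has size $e^{Ck}$. By (2) and (6), $P(E_k)\ge1-Ce^{-k}$. Let $k^*$ be the least $k\ge k_0$ such that $E_l$ holds for all $l\ge k$.

Now let $k\ge k^*$ and let $b$ be a $k$-fit. Suppose that $n\ge8k/\gamma^2$, $\|w\|\le1/k$ and $\max_{i\le n}|x_i^{\mathrm T}w|\le q_1$. Apply Assertion 1 to the modified data, and then restore the original observations at a cost of at most $2kq_2^2$. For some $q\in[q_1,q_2]$ we get
$$\sum_{i\le n}\big[g_q(x_i^{\mathrm T}b)-g_q(x_i^{\mathrm T}w)\big]\le Ck+\Big|\sum_{i\le n}\xi_i\Big|.\tag7$$

If $n\le2^k$, take $w=0$. Assertion 2 and Lemma 3 give $cD_n(b)\le Ck+C\sqrt{kD_n(b)}$, which proves (i). If $n<8k/\gamma^2$, the same conclusion follows from $D_n\le n$.

For (ii), write $|u|_s=(\sum_{i\le n}|x_i^{\mathrm T}u|^s)^{1/s}$. We prove by *downward* induction on $k$ that there is $w$ with
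$$D_n(b-w)+N_k^8\|w\|^2\le C_0k,\qquad|w|_4\le2^{-k}.\tag8$$
The hypotheses of (ii) persist when $k$ increases. If $n\le2^k$ or $n<8k/\gamma^2$, then (8) holds with $w=0$, provided $C_0$ is large. Otherwise let $w'$ satisfy (8) for $k+1$, and put $z'=b-w'$.

*Choice of $w$.* We have $D_n(z')+\mu\|w'\|^2\le2d$ and $\|z'\|\le2N$. By the definition of $A$, $|x_i^{\mathrm T}z'|\le1$ for all $i\le n$ outside $A$. With $G_n$ from Lemma 2, it follows that $z'^{\mathrm T}G_nz'+\mu\|w'\|^2\le2d+4\le3d$.

Let $b=z+w$ be the decomposition that minimizes $z^{\mathrm T}G_nz+\mu\|w\|^2$. Then
$$G_nz=\mu w,\qquad z^{\mathrm T}G_nz+\mu\|w\|^2\le3d.\tag9$$
In particular, $\|w\|$ and $\|w'\|$ are at most $N^{-3}$, and all $|x_i^{\mathrm T}w|$ and $|x_i^{\mathrm T}w'|$ are at most $N^{-2}$. Hence (7) applies.

Since $w-w'=z'-z$, summing separately outside $A$ and over $A$ gives
$$|w-w'|_2^2\le12d+4N^{-4}\#A\le13d.$$
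Therefore $|w-w'|_4^4\le52dN^{-4}$, so that $|w|_4\le2^{-k}$. We also get $D_n(z)\le2D_n(z')+26d\le30d$.

*The left side of (7).* Put $s_i=x_i^{\mathrm T}z$ and $t_i=x_i^{\mathrm T}w$. For $i\in A$ we use that $g_q$ is Lipschitz:
$$g_q(s_i+t_i)-g_q(t_i)\ge g_q(s_i)-CN^{-2}.$$
For $i\notin A$, integrating (4) twice gives
$$g_q(s_i+t_i)-g_q(t_i)\ge g_q(s_i)+2\kappa_qs_it_i-C\big(s_i^2|t_i|+|s_i|t_i^2\big).$$
The decomposition was chosen to give the cross term the right sign. By (9),
$$\sum_{i\le n,\ i\notin A}s_it_i=\mu\|w\|^2-N^{-2}z^{\mathrm T}w\ge\mu\|w\|^2-1.$$
The cubic terms sum to at most $3dN^{-2}+\sqrt{3d}\,|w|_4^2$. Hence the left side of (7) is at least
$$c\big(D_n(z)+\mu\|w\|^2\big)-C\sqrt d.$$

*The right side of (7).* By Lemma 3(b), the indices in $A$ contribute at most $C\sqrt{kd}$. On the other indices, $(s_i)$ is the sequence $\omega^{n,a}$ of Lemma 2 with $a=G_nz=\mu w$. By (9), $a^{\mathrm T}(G_n^{-1}+\mu^{-1}I)a\le3d$. By Lemma 3(a), these indices also contribute at most $C\sqrt{kd}$.

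Altogether $D_n(z)+\mu\|w\|^2\le C(1+\sqrt{C_0})k$. This is at most $C_0k$ if $C_0$ is large enough. So (8) holds, and (ii) follows. □

To state the consequences, put
$$R_n=\sup_{\beta\in\mathcal K_n}\|\beta-\beta^0\|,\qquad B_n=\max_{i\le n}\|x_i\|,\qquad L_n=\min\big\{\log n,\ \mathrm{LL}(\max\{R_n,B_n\})\big\}.$$
Thus $L_n=\log n$ for the unrestricted estimator, and $L_n$ is bounded if the regressors and the parameter sets are bounded.

**Theorem 2.** Let the design satisfy $\Lambda_n\to\infty$. Suppose that at most $m_n$ of the first $n$ observations are replaced arbitrarily before $\hat\beta_n$ is computed. Then almost surely
$$\min\{1,\|\hat\beta_n-\beta^0\|^2\}=\mathcal O\Big(\frac{L_n+m_n+\mathrm{LL}(\Lambda_n)}{\Lambda_n}\Big).$$
In particular, $\hat\beta_n\to\beta^0$ almost surely if $L_n+m_n=o(\Lambda_n)$.

*Proof.* The estimator is a $k$-fit as soon as $k$ exceeds $m_n$ and a fixed constant. If $L_n=\log n$, use Theorem 1(i) with $k=\mathcal O(m_n+\log n)$, together with (1).

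Otherwise choose $k=\mathcal O(m_n+L_n+\mathrm{LL}(\Lambda_n))$ so large that also $k\ge k^*$ and $N_k\ge\max\{R_n,B_n,\Lambda_n\}$. By Theorem 1(ii) and (1), the left side is at most $2Ck/\Lambda_n+2N_k^{-2}$. □

**Corollary 1.** If $S_n/n$ converges to a regular matrix, then $\hat\beta_n\to\beta^0$ almost surely. This includes the case $\mathcal K_n=R^p$.

*Proof.* Fix $\varepsilon>0$ and put $n_j=\lfloor(1+\varepsilon)^j\rfloor$. For large $j$ we have $S_{n_{j+1}}-S_{n_j}\succeq I$. So the indices in $(n_j,n_{j+1}]$ add at least 1 to $D_n(u)$ for every unit vector $u$. Hence $\liminf\Lambda_n/\log n\ge1/\log(1+\varepsilon)$. As $\varepsilon$ was arbitrary, $\log n=o(\Lambda_n)$. □

We now come to the analogue of the theorem of Lai, Robbins and Wei.

**Theorem 3.** Let $\sup_i\|x_i\|<\infty$ and let $S_n$ be regular for large $n$. Let $\mathcal K_n=\mathcal K$ be compact with nonempty interior, and let $h_n$ be nonrandom. For $a\ne0$ put $v_n=a^{\mathrm T}S_n^{-1}a$. The following statements are equivalent.

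(a) $v_n\to0$.

(b) For every $\beta^0$ in the interior of $\mathcal K$ and every choice of minimizers, $a^{\mathrm T}\hat\beta_n\to a^{\mathrm T}\beta^0$ almost surely.

Moreover, under (a), even if $h_n$ depends on the data,
$$a^{\mathrm T}(\hat\beta_n-\beta^0)=\mathcal O\big(\sqrt{v_n\mathrm{LL}(1/v_n)}\,\big)\quad\text{a. s.}\tag{10}$$

*Proof.* Assume (a). Apply Theorem 1(ii) with $k=\mathcal O(\mathrm{LL}(1/v_n))$ chosen so that $N_k\ge1/v_n$, and write $\hat\beta_n=z+w$. The numbers $x_i^{\mathrm T}z$ are uniformly bounded, so $z^{\mathrm T}S_nz=\mathcal O(D_n(z))=\mathcal O(k)$. Now $|a^{\mathrm T}z|^2\le v_n\,z^{\mathrm T}S_nz$ and $|a^{\mathrm T}w|\le\|a\|v_n$. This proves (10) and (b).

Conversely, let $v_n\downarrow v>0$. The matrices $S_n^{-1}$ decrease, so $u=\lim S_n^{-1}a$ exists, and $a^{\mathrm T}u=v$. For $m\le n$ we have $a^{\mathrm T}S_n^{-1}S_mS_n^{-1}a\le v_n$. Hence $\sum_i(x_i^{\mathrm T}u)^2\le v$.

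Take two interior parameters $\beta^0$ and $\beta^0+\varepsilon u$. Put $B=\sup_{i,\,\beta\in\mathcal K}|x_i^{\mathrm T}\beta|$ and $y=q_2+3B+1$. For typical $n$ and any $\beta\in\mathcal K$, at least $h_n$ absolute residuals are at most $q_2+2B$. An observation with $|Y_i|\ge y$ has a larger one. So clipping the responses to $[-y,y]$ does not change $T_{h_n}$ on $\mathcal K$.

Choose the minimizer with the largest value of $a^{\mathrm T}\beta$. Under (b), this value has different almost sure limits under the two parameters. The two laws of the clipped sequence would then be mutually singular.

However, a clipped response has a density on $(-y,y)$ and two atoms, all bounded below and Lipschitz in the location parameter. The squared Hellinger distances therefore sum to $\mathcal O(\varepsilon^2\sum_i(x_i^{\mathrm T}u)^2)=\mathcal O(\varepsilon^2)$. For small $\varepsilon$ the product laws have positive affinity and are not singular. So (b) fails. □

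**Remark 1.** Theorems 1 and 2 and the bound (10) also hold for the least weighted squares (see [16] and the references there). Their criterion is $\sum_j\pi_jr_{(j)}^2(\beta)$, where $r^2_{(j)}$ are the ordered squared residuals. We require $1\ge\pi_1\ge\pi_2\ge\dots$, $\pi_{\lceil\gamma n\rceil}\ge\gamma$, and $\pi_j=0$ for $j>(1-\gamma)n$. The criterion equals $\sum_h(\pi_h-\pi_{h+1})T_h$, so (7) becomes a mixture over $q\le q_2$ with mass at least $\gamma$ on $[q_1,q_2]$. All the error bounds hold for every $q\le q_2$, and $g_q$ and $\kappa_q$ are nonnegative, so the proof is unchanged.

## LAW OF THE ITERATED LOGARITHM

The rate (10) is exact. For least squares, a law of this form was obtained by Lai and Wei [10] under conditions on the weights. For bounded regressors we need no such conditions.

**Theorem 4.** Let $\sup_i\|x_i\|<\infty$ and $S_n^{-1}\to0$. Let $\mathcal K_n=\mathcal K$ be compact, and let $h_n/n\to1-\alpha$ almost surely for a constant $\alpha$. Define $u$ by $P(|e_1|>u)=\alpha$, and put $\sigma^2=\mathsf E\psi_u^2(e_1)$. Then for every $a\ne0$, with $v_n=a^{\mathrm T}S_n^{-1}a$,
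$$\limsup_{n\to\infty}\frac{a^{\mathrm T}(\hat\beta_n-\beta^0)}{\sqrt{2v_n\log\log(1/v_n)}}=\frac{\sigma}{1-\alpha-2uf(u)}\qquad\text{a. s.}$$

*Proof.* Constants in this proof may depend on the design, on $\mathcal K$ and on $a$. Let $S_{n_0}$ be regular. For $n\ge n_0$ put $\omega_i^n=v_n^{-1/2}x_i^{\mathrm T}S_n^{-1}a\,I\{i\le n\}$. These are unit vectors, and
$$\langle\omega^m,\omega^n\rangle=\sqrt{v_n/v_m},\qquad m\le n.\tag{11}$$

*Linearization.* By Theorem 2, $b=\hat\beta_n\to0$. Hence the $h_n$th smallest absolute residual $q$ at $b$ tends to $u$. For large $n$, $b$ is an interior point of $\mathcal K$ and minimizes the sum of squares of the retained observations. It therefore solves their normal equations.

Almost surely, at most $2p+2$ residuals equal $\pm q$. Indeed, any $p+2$ vectors $(x_i,1)$ are linearly dependent, and the errors have a density. Consequently
$$\sum_i\omega_i^n\psi_q(e_i-x_i^{\mathrm T}b)=\mathcal O(1).$$
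By (4), $\mathsf E\psi_q(e_1-v)=-\kappa_qv+\mathcal O(v^2)$. Theorem 1(ii) with one fixed large $k$ gives $\sum_{i\le n}(x_i^{\mathrm T}b)^4=\mathcal O(1)$, so $\sum_i|\omega_i^n|(x_i^{\mathrm T}b)^2=\mathcal O(1)$. Since $\sum_i\omega_i^nx_i^{\mathrm T}b=v_n^{-1/2}a^{\mathrm T}b$, we obtain
$$\kappa_qv_n^{-1/2}a^{\mathrm T}b=\sum_i\omega_i^n\psi_u(e_i)+\sum_i\omega_i^n(\varphi_i-\mathsf E\varphi_i)+\mathcal O(1),\tag{12}$$
where $\varphi_i=\psi_q(e_i-x_i^{\mathrm T}b)-\psi_u(e_i)$.

*Large weights are rare.* For $i>n_0$ put $\tau_i=x_i^{\mathrm T}S_i^{-1}x_i$. Then $(\omega_i^n)^2\le\tau_i$ for all $n$, and
$$S_{i-1}^{-1}-S_i^{-1}=(1-\tau_i)^{-1}S_i^{-1}x_ix_i^{\mathrm T}S_i^{-1}.$$
Taking traces gives $\sum\|S_i^{-1}x_i\|^2<\infty$. As the regressors are bounded, $\sum\tau_i^2<\infty$. The same identity now shows that $v_{i-1}/v_i\to1$.

The set $A_m=\{i\le n_0\}\cup\{i>n_0:\tau_i>m^{-2}\}$ has $\mathcal O(m^4)$ elements, and $|\omega_i^n|\le1/m$ outside it. By (6) and the Borel–Cantelli lemma,
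$$Z(\mathcal H(A_m))=\mathcal O(\sqrt{\log m})\quad\text{a. s.}\tag{13}$$

*Upper bounds.* Let $P_j=\{n:2^{-j-1}<v_n\le2^{-j}\}$. For large $j$ this set is finite and nonempty, and $\log\log(1/v_n)=\log j+\mathcal O(1)$ on it. Take $m=\lceil\log j\rceil$. By (5) and (13), the indices in $A_m$ contribute $o(\sqrt{\log j})$ to both sums in (12).

By (11), the set $\{\omega^n:n\in P_j\}$ has size $C$. This remains true when the coordinates in $A_m$ are deleted. Let $W_j$ be the maximum over $n\in P_j$ of the absolute value of the first sum in (12), taken over $i\notin A_m$. By (5) and (6), $\mathsf EW_j\le C$. The summands are bounded by $C/\log j$, and the sums have variance at most $\sigma^2$. For every $\varepsilon>0$ and large $j$, Lemma A.2 gives
$$P\big(W_j>C+(1+\varepsilon)\sigma\sqrt{2\log j}\,\big)\le j^{-1-\varepsilon}.$$
Hence $\limsup W_j/\sqrt{2\log j}\le\sigma$ almost surely.

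Apply the same argument to the second sum, with an additional supremum over $\|b\|<\delta$ and $|q-u|<\delta$. Here the variances are at most $C\delta$. As $\delta$ is arbitrary, the second sum in (12) is almost surely $o(\sqrt{\log j})$.

*Lower bound.* Pick $n_j\in P_j$ and write $\omega^{(j)}=\omega^{n_j}$. By (11), the rows of the Gram matrix of these vectors have sums at most 9. Therefore every orthogonal projection $\Pi$ of rank $r$ satisfies
$$\sum_j\|\Pi\omega^{(j)}\|^2\le9r.\tag{14}$$

Fix $\eta\in(0,1)$, consider $j\in[J,2J)$, and put $m=\lceil\log J\rceil$. By (14), all but $\mathcal O(m^4/\eta)$ of these vectors have squared norm at most $\eta/2$ on $A_m$. For a given $j$, the restrictions of all later vectors to $\{1,\dots,n_j\}$ lie in one $p$-dimensional space, and they are the projections of these vectors onto it. By (14), all but $18p/\eta$ of these restrictions have squared norm at most $\eta/2$.

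Proceeding greedily, we can thus select $j_1<j_2<\dots$ in $[J,2J)$, at least $c_\eta J$ of them, such that $\omega^{(j_l)}$ has squared norm at least $1-\eta$ on the set $(n_{j_{l-1}},n_{j_l}]\setminus A_m$. Here $n_{j_0}=0$. These sets are disjoint, so the corresponding parts of the sums $\sum_i\omega_i^{(j_l)}\psi_u(e_i)$ are independent.

Their summands are bounded by $u/m$. By Lemma A.3, for large $J$ each part exceeds $(1-\eta)\sigma\sqrt{2\log J}$ with probability at least $J^{-1+\eta/2}$. So at least one of them does, with probability tending to one. By Hoeffding's inequality, all the complementary parts are at most $2u\sqrt{\eta\log J}$ in absolute value, with probability at least $1-2/J$.

Events whose probabilities tend to one occur infinitely often almost surely. Letting $\eta\to0$, we conclude that the first sum in (12), divided by $\sqrt{2\log\log(1/v_n)}$, has upper limit $\sigma$. Since $\kappa_q\to1-\alpha-2uf(u)$, the theorem follows. □

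## NECESSITY OF THE TWO BOUNDS

The compact set and the bound on the regressors may look like technical conveniences. The next theorem shows that they are not. It holds for every $F$ allowed by Assumptions $\mathcal A$. When the errors have finite variance, least squares is strongly consistent in all of its examples, by [9].

**Theorem 5.** (a) Let $p=1$ and $\mathcal K_n=\{\beta:|\beta-\beta^0|\le R_n\}$, where $R_n\in(0,\infty]$ is any nondecreasing sequence tending to infinity. There is a design with $|x_i|\le1$ and $\Lambda_n\ge cL_n-1\to\infty$ for large $n$ such that
$$\limsup_{n\to\infty}|\hat\beta_n-\beta^0|=\infty\quad\text{a. s.}$$
If $\mathcal K_n=R$, the same conclusion holds for an unbounded design with $0<\liminf S_n/n\le\limsup S_n/n<\infty$.

(b) Let $p=3$, let $\mathcal K_n=\mathcal K$ be compact, and let $\bar B_n>0$ tend to infinity. There is a design with $\|x_n\|\le\bar B_n$ and $S_n^{-1}\to0$ such that
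$$\limsup_{n\to\infty}\|\hat\beta_n-\beta^0\|>0\quad\text{a. s.}$$

*Proof.* Put $y_0=6q_2$. In both constructions only $o(n)$ of the first $n$ rows are nonzero. Hence, almost surely for all large $n$, (3) holds for every $w$ with $q\in[q_1,q_2]$.

(a) Put
$$\pi=P(|e_1-y_0|\le q_1/2),\qquad\theta=\frac1{4\log(1/\pi)},\qquad c=\frac{\theta q_1^2}{4q_2^2}.$$
Set $x_i=1$ at indices chosen so that, for large $j$, exactly $\lfloor cL_{2^{j+1}}\rfloor$ of them are at most $2^j$. This gives $\Lambda_n\ge cL_n-1$.

Since $L_n\le\log n$, infinitely many $n=2^j$ satisfy $L_{4n}\le2L_n$. Choose a sparse sequence of such $n$, called stages. For a stage $n$, put
$$L=L_n,\qquad M=\lfloor\theta L\rfloor,\qquad J=\lceil e^{L/2}\rceil.$$
As $MJ=o(n)$, we can place $J$ successive blocks of $M$ unused indices in $(n,2n]$. In block $s$ put $x_i=J^{s-J-1}$. Let all remaining $x_i$ be zero. The stages are taken so sparse that the blocks of earlier stages contain $o(L)$ indices.

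Call a block *special* if all its errors lie within $q_1/2$ of $y_0$. Since $J\pi^M\ge e^{L/4}$, a stage contains a special block with probability tending to one. Almost surely, infinitely many stages do.

Let block $s$ be special, and stop the sample at its last index. Put $w=y_0J^{J+1-s}$. For large stages $w\le y_0J^J\le\exp(e^L)\le R_n$, so $w$ is admissible. Let $|b|\le\sqrt J$, and consider the right side of (3).

- Each row of block $s$ contributes at least $q^2-q_1^2/4\ge\frac34q_1^2$.
- The earlier blocks of the stage contribute $o(1)$ in total, since $\sum(|x_ib|+|x_iw|)=\mathcal O(M/\sqrt J)$ over them.
- There are at most $2cL+o(L)$ other nonzero rows, and each contributes at least $-q_2^2$.

The total is at least $\frac14\theta q_1^2L-o(L)>0$. So every minimizer exceeds $\sqrt J$ in absolute value.

The value 1 at the first family of indices played no role in this comparison. If $\mathcal K_n=R$, then $L_n=\log n$, and these indices grow geometrically. Taking $x_i=\sqrt i$ at them makes $S_n$ of exact order $n$.

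(b) Let $\mathcal K$ contain the ball of radius $2\varepsilon$ about $\beta^0=0$. Each stage will consist of many groups followed by many blocks. By chance, some group favours a wrong first coordinate. By chance again, some block forces all the other groups to be trimmed.

Let $n'$ be the number of nonzero rows before stage $l$. We make the following choices in order. The scale $\Theta$ is fixed last, and the events involved do not depend on it.

1. Choose $m$ with $mq_1^2/2>n'q_2^2+6$.
2. Take $G$ groups. Group $g$ has $m$ rows $(y_0/\varepsilon,\Theta^{J+1}\nu_g)$ and $m$ rows $(0,\Theta^{J+1}\nu_g)$, where $\nu_1,\dots,\nu_G\in R^2$ are pairwise nonparallel unit vectors. A group is *special* if the errors of its two halves lie within $q_1/2$ of $y_0$ and of $0$, respectively. Choose $G$ so that some group is special with probability at least $1-1/l$. Then choose $d_g\perp\nu_g$ with $|\nu_{g'}^{\mathrm T}d_g|\ge3q_2+1$ for all $g'\ne g$.
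3. Choose $M$ with $Mq_1^2>(n'+2Gm)q_2^2+6$, and put $\eta=\min\{q_2,M^{-1/2}\}$. Take $J$ blocks. Block $s$ has $M$ rows $(0,\Theta^s,0)$ and $M$ rows $(0,0,\Theta^s)$. An even $s$ *selects* $g$ if the errors of block $s-1$ lie within $\eta$ of $0$, and the errors of the two halves of block $s$ lie within $\eta$ of the two coordinates of $d_g$. Choose $J$ so that, with probability at least $1-1/l$, every $g$ is selected by some $s$.
4. Choose $E$ so that, with probability at least $1-1/l$, all errors of the stage are at most $E$ in absolute value. Put $\delta=1/(4q_2MJ)$. Choose $\Theta\ge1$ so that $\Theta\delta\ge E+q_2$, $\Theta\ge E+y_0+q_2$ and $\max_g\|d_g\|\le\Theta\min\{\delta,\varepsilon\}$.

Precede each stage by so many zero rows that $\|x_n\|\le\bar B_n$ and that the proportion of nonzero rows tends to zero. Each stage adds at least a fixed positive multiple of $I$ to $S_n$, so $S_n^{-1}\to0$.

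Almost surely, the events in steps 2–4 occur together in infinitely many stages. In such a stage, let $s$ select a special group $g$, and stop the sample after block $s$. Put $w=(\varepsilon,\Theta^{-s}d_g)\in\mathcal K$. We show that the right side of (3) is positive for every $b=(b_1,b_2,b_3)$ with $|b_1|\le\varepsilon/2$.

Let $\Delta$ be the contribution of the rows $(0,\Theta^t,0)$, $t\le s$. Replacing all fitted values of modulus at most $\delta$ in the blocks $t<s$ by zero changes $\Delta$ by at most 1. This replacement covers all fitted values of $w$ in these blocks. Let $t_1$ be the first $t$ with $\Theta^t|b_2|>\delta$, or $t_1=\infty$ if there is none. In every later block, each row has loss $q^2$ at $b$. There are three cases.

- If $t_1\ge s$, only block $s$ contributes. It gives at least $-1$, and at least $Mq^2-1$ if $|\Theta^sb_2-d_{g1}|>2q_2$.
- If $t_1=s-1$, blocks $s-1$ and $s$ give at least $-1$ and $Mq^2-1$.
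- If $t_1<s-1$, block $t_1$ gives at least $-Mq^2$, blocks $s-1$ and $s$ give at least $Mq^2-1$ each, and the others give at least 0.

So always $\Delta\ge-3$, and $\Delta\ge Mq_1^2-3$ unless $|\Theta^sb_2-d_{g1}|\le2q_2$. The same holds for the third coordinate. By the choice of $M$, the right side of (3) is positive unless $\|\Theta^s(b_2,b_3)-d_g\|\le3q_2$.

In the remaining case, $|\nu_{g'}^{\mathrm T}\Theta^s(b_2,b_3)|\ge1$ for all $g'\ne g$. Every row of such a group has an absolute residual at $b$ of at least $\Theta-E-y_0\ge q_2$, so its contribution is nonnegative.

In group $g$, the fitted values of the two halves at $b$ differ by at most $y_0/2$. Hence in one half all absolute residuals are at least $y_0/4-q_1/2\ge q_2$. At $w$, the whole group has loss at most $mq_1^2/2$. The right side of (3) is therefore at least $mq_1^2/2-n'q_2^2-6>0$.

Thus, infinitely often, the first coordinate of every minimizer exceeds $\varepsilon/2$ in absolute value. □

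**Remark 2.** Part (a) shows that the condition $L_n=o(\Lambda_n)$ of Theorem 2 cannot be weakened to $L_n=\mathcal O(\Lambda_n)$, whatever the growth of the parameter sets. It also shows that the convergence in Corollary 1 cannot be replaced by upper and lower bounds on $S_n/n$.

For a fixed compact set and unbounded regressors, Theorem 2 and part (b) leave a gap. We do not determine the exact rate of $\Lambda_n$ needed there, nor whether an example like (b) exists for $p\le2$.

## APPENDIX

**Lemma A.1.** Inequality (6) holds for every set $\mathcal H$ of size $\Gamma$ and every design.

*Proof.* The suprema can be restricted to countable sets. By monotone convergence, we may assume that all sequences in $\mathcal H$ vanish beyond a fixed index. By symmetrization, the $L_t$ norm of $Z(\mathcal H)$ is at most twice that of
$$\sup_{\omega,\beta,s}\Big|\sum_i\epsilon_i\omega_iI\{e_i\le x_i^{\mathrm T}\beta+s\}\Big|,$$
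where the $\epsilon_i$ are independent random signs.

Condition on the errors. The indicators are traces of half-spaces of $R^{p+1}$, so they form a Vapnik–Chervonenkis class. By [14, Theorem 2.6.4], for each fixed $\omega$ of norm at most 2, the weighted indicator vectors can be covered by $(C/\eta)^C$ balls of radius $\eta$. Apply this to the centres of a cover of $\mathcal H$. The whole family of coefficient vectors, which lies in the unit ball, is then covered by $\Gamma(C/\eta)^C$ balls of radius $\eta$.

Dudley's inequality in its tail form [15, Theorem 8.1.6] bounds the conditional $L_t$ norm by $C(\sqrt{\log\Gamma}+\sqrt t)$. Markov's inequality for the $t$th moment gives (6). □

**Lemma A.2.** (Klein and Rio [7], Theorem 1.1) Let $W=\sup_{\phi}\sum_{i\le n}\phi_i(e_i)$, where the $e_i$ are independent and $\phi$ runs through a countable family. Suppose that $\mathsf E\phi_i(e_i)=0$, $|\phi_i|\le B$ and $\sum_i\mathsf E\phi_i^2(e_i)\le s^2$ for all $\phi$. Then for $t>0$,
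$$P(W\ge\mathsf EW+t)\le\exp\Big(-\frac{t^2}{2s^2+4B\,\mathsf EW+3Bt}\Big).$$

**Lemma A.3.** (Kolmogorov; see Stout [13], Theorem 5.2.2) For every $\varepsilon>0$ there are $t_0,\delta_0>0$ with the following property. Let $W$ be a sum of independent centred variables, each bounded in absolute value by $\delta s$, where $s^2=\operatorname{var}W>0$. If $t\ge t_0$ and $t\delta\le\delta_0$, then
$$P(W>ts)\ge\exp\big(-(1+\varepsilon)t^2/2\big).$$

## REFERENCES

[1] T. W. Anderson and J. B. Taylor: Strong consistency of least squares estimates in normal linear regression. Ann. Statist. *4* (1976), 788–790.

[2] X. R. Chen and Y. H. Wu: Strong consistency of M-estimates in linear models. J. Multivar. Anal. *27* (1988), 116–130.

[3] P. Čížek: Least trimmed squares in nonlinear regression under dependence. J. Statist. Plann. Inference *136* (2006), 3967–3988.

[4] K. L. Clarkson, R. Wang, and D. P. Woodruff: Dimensionality reduction for Tukey regression. In: Proc. 36th International Conference on Machine Learning, 2019.

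[5] L. Davies: The asymptotics of S-estimators in the linear regression model. Ann. Statist. *18* (1990), 1651–1675.

[6] H. Drygas: Weak and strong consistency of the least squares estimators in regression models. Z. Wahrsch. verw. Gebiete *34* (1976), 119–127.

[7] T. Klein and E. Rio: Concentration around the mean for maxima of empirical processes. Ann. Probab. *33* (2005), 1060–1077.

[8] H. L. Koul: Weighted Empirical Processes in Dynamic Nonlinear Models. Springer–Verlag, New York 2002.

[9] T. L. Lai, H. Robbins, and C. Z. Wei: Strong consistency of least squares estimates in multiple regression. Proc. Nat. Acad. Sci. U.S.A. *75* (1978), 3034–3036. Part II: J. Multivar. Anal. *9* (1979), 343–361.

[10] T. L. Lai and C. Z. Wei: A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. Ann. Probab. *10* (1982), 320–335.

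[11] T. L. Lai and C. Z. Wei: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist. *10* (1982), 154–166.

[12] P. J. Rousseeuw: Least median of squares regression. J. Amer. Statist. Assoc. *79* (1984), 871–880.

[13] W. F. Stout: Almost Sure Convergence. Academic Press, New York 1974.

[14] A. W. van der Vaart and J. A. Wellner: Weak Convergence and Empirical Processes. Springer–Verlag, New York 1996.

[15] R. Vershynin: High-Dimensional Probability. Cambridge University Press, Cambridge 2018.

[16] J. Á. Víšek: The least trimmed squares. Part I: Consistency. Kybernetika *42* (2006), 1–36.

[17] V. J. Yohai and R. A. Maronna: Asymptotic behavior of M-estimators for the linear model. Ann. Statist. *7* (1979), 258–268.

[18] Y. Zuo: Asymptotics for the least trimmed squares estimator. Preprint, arXiv:2210.06460.
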